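\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Mixture Decomposition of Smooth Positive Periodic Signals:
Greedy Rates Beyond $M^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the greedy method of Zickert and Yarman, which inserts a Gaussian at a peak of the smoothed residual and then locally optimizes all weights, means and covariances, keeping the weights non-negative. We work on the $n$-dimensional torus and choose the smoothing width among dyadic scales. For a strictly positive signal of H\"older smoothness $0<s\le n/2+2$ (excluding $1/2<s\le1$ if $n=1$), we prove that the $L^2$-error after $M$ steps is $O((\log^2M/M)^{s/n})$, whichever stationary points the local descent returns. Up to logarithms, this matches the worst-case error of the globally best $M$-component mixture. Refitting the weights alone gives no such guarantee: for every smooth positive signal and every $\delta>0$, some run whose choices are greedy up to a constant factor then has error at least $cM^{-1/2-\delta}$. For the same H\"older classes, we also show that greedy expectation maximization attains Kullback--Leibler divergence $O((\log^2M/M)^{2s/n})$. This holds with full covariances if $n\le2$ or $s\le n/2$, and with spherical covariances in every dimension.
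\end{abstract}

\section{Introduction}
Sparse sums of Gaussians are used to represent images, probability densities and electron microscopy maps. Finding the best Gaussian mixture model (GMM) with $M$ components is a non-convex problem, and a common strategy is to build the mixture one component at a time. Zickert and Yarman \cite{ZY19}, inspired in part by \cite{KBGP18}, place each new Gaussian at a maximum of the smoothed residual and then adjust all parameters by local descent. They report that matching pursuit without this adjustment performs poorly. They also prove that smooth non-negative functions can be approximated by GMMs, but they give no error bound for the algorithm. We ask how sparse its output is, given that the descent may stop at a poor local minimum in every iteration.

Earlier error bounds fall into two classes. The first contains existence results. Under suitable hypotheses, functions of smoothness $s$ can be approximated by $M$ Gaussians with error about $M^{-s/n}$; see \cite{HR10} for signed weights and \cite{KRV10} for positive weights on the line. Slower rates under weaker hypotheses are given in \cite{NNWG25}. These results do not concern mixtures found by local descent.

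The second class contains bounds for greedy algorithms. The classical rates are $M^{-1/2}$ in $L^2$ \cite{Jon92,DT96,BCDD08} and $1/M$ in Kullback--Leibler divergence \cite{LB99}, and they do not improve with further smoothness. Siegel and Xu \cite{SX22} obtained faster rates for orthogonal matching pursuit over dictionaries whose convex hull has small entropy. Their argument uses signed weights and atoms that stay fixed, and the normalized Gaussians of all widths do not form a compact set. For $\ell^1$-penalized problems, a greedy method with moving atoms is known to terminate under a non-degeneracy condition \cite{DDPS20}.

We show that local optimization of the covariances improves the exponent that can be guaranteed. Let the signal be periodic, strictly positive and of H\"older smoothness $s$, where
\begin{equation}\label{eq:range}
0<s\le \frac n2+2,\qquad\text{and } s\notin(\tfrac12,1]\text{ if }n=1 .
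\end{equation}
For the multiscale version of the method described in section \ref{sec:method}, we prove the following.
\begin{enumerate}
\item Every run has error $O((\log^2M/M)^{s/n})$ (Theorem \ref{thm:main}). The method does not need to know $s$, and the exponent is optimal among all $M$-component mixtures (Proposition \ref{prop:opt}). For smooth positive signals the exponent is $1/2+2/n$, that is, $5/2$, $3/2$ and $7/6$ in dimensions one, two and three.
\item Greedy expectation maximization (EM) attains the square of this rate in Kullback--Leibler divergence (Theorem \ref{thm:em}). When $n\ge3$ and $s>n/2$, we require spherical components. For smooth positive densities, the exponent $1$ of \cite{LB99} becomes $1+4/n$.
\item The first result holds even if each new Gaussian is greedy only up to a constant factor. If the weights alone are refitted, no exponent above $1/2$ holds in this generality, for any smooth positive signal (Theorem \ref{thm:frozen}).
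\end{enumerate}
We know of no earlier bounds beyond the classical rates for these methods on smoothness classes.

The proofs start from the fact that the heat flow preserves the set of $M$-component mixtures. At a stationary point, the error cannot decrease to first order along this flow. For the signal $f$ and the residual $r$, this says that
\[
\|\nabla r\|_2^2\le\ip{\nabla r}{\nabla f},
\]
however many components there are and however narrow they may be. Thus a large residual cannot consist of high frequencies only. A second, one-sided inequality then shows that it has a large \emph{positive} peak at some scale, which is what a method with non-negative weights needs. Differentiating along a flow that preserves the model is the idea behind virial identities, and inheritance of Sobolev regularity is also known for low-rank tensor approximations \cite{Usc11}.

Section \ref{sec:problem} fixes the setting and section \ref{sec:method} describes the algorithms. Section \ref{sec:theory} contains the theorems and their proofs, and section \ref{sec:conc} concludes.

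\section{Problem statement}\label{sec:problem}
Signals are real functions on $\T^n=\R^n/\Z^n$, and $\ip{\cdot}{\cdot}$ is the inner product of $L^2(\T^n)$. We write $u_\pm=\max(\pm u,0)$. A \emph{Gaussian} $g(x_0,\Sigma)$ is the periodization of the normal density with mean $x_0$ and positive definite covariance $\Sigma^2$. Its Fourier coefficients are
\begin{equation}\label{eq:fourier}
\exp\{-2\pi i\,k\cdot x_0-2\pi^2k^T\Sigma^2k\},\qquad k\in\Z^n .
\end{equation}
We count the constant $1$ as a spherical Gaussian of infinite width. A GMM is a finite sum $h=\sum_m a_mg(x_m,\Sigma_m)$ with $a_m>0$. We put $\varphi_\sigma=g(0,\sigma I)$ and note that
\begin{equation}\label{eq:norm}
\|\varphi_\sigma\|_2^2\le\|\varphi_\sigma\|_\infty\le C_n\sigma^{-n},\qquad 0<\sigma\le1 .
\end{equation}

For $s>0$ and $A\ge2$, let $\F_s(A)$ be the set of signals $f\ge1/A$ that can be written as
\[
f=\sum_{j\ge0}f_j,\qquad \|f_j\|_\infty\le A2^{-js},
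\]
where $f_j$ is a real trigonometric polynomial with frequencies $|k|\le2^j$. By Jackson's theorem, every strictly positive function in the H\"older space $C^s(\T^n)$ lies in some $\F_s(A)$. By Bernstein's inequality, derivatives of $f_j$ of order $m$ are $O(2^{j(m-s)})$. In particular, $f\in C^1$ if $s>1$.

The problem is to bound the error of the greedy method in terms of the number of components, uniformly over $\F_s(A)$ and over all outcomes of the local optimization.

\section{The greedy method}\label{sec:method}
For $u\in L^2$, define the smoothed functions $P_ju=u*\varphi_{2^{-j}}$ and the largest normalized peak
\[
G_J(u)=\max_{0\le j\le J}\;2^{-jn/2}\max_x\,(P_ju(x))_+ .
\]
At step $M$ we inspect the scales $j\le J_M:=\lfloor n^{-1}\log_2(M+1)\rfloor$.

We call a GMM $h$ \emph{balanced} if its residual $r=f-h$ satisfies
\begin{equation}\label{eq:bal}
\ip rh=0,\qquad \ip r{\Delta h}\le0 .
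\end{equation}
Every stationary point of $\|f-h\|_2^2$ with respect to the mixture parameters is balanced, and hence so is every local minimum. Indeed, the first condition follows by scaling all weights. For the second, replace each $\Sigma_m^2$ by $\Sigma_m^2+2\tau I$. This turns $h$ into $e^{\tau\Delta}h$, and the derivative of the squared error at $\tau=0$ is $-2\ip r{\Delta h}$.

\begin{algorithm}
\caption{Greedy GMM decomposition}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} signal $f$, greediness constant $t>0$
\State $h_0\gets0$
\For{$M=0,1,2,\dots$}
\State $r_M\gets f-h_M$
\State choose a Gaussian $g$ with $\ip{r_M}g_+/\|g\|_2\ge t\,G_{J_M}(r_M)$ \label{line:select}
\State $a\gets\ip{r_M}g_+/\|g\|_2^2$
\State $h_{M+1}\gets$ a balanced GMM with at most $M+1$ components \label{line:refine}
\Statex \hspace{6em} and $\|f-h_{M+1}\|_2\le\|r_M-ag\|_2$
\EndFor
\end{algorithmic}
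\end{algorithm}

By \eqref{eq:norm}, line \ref{line:select} of Algorithm \ref{alg} is satisfied with $t=C_n^{-1/2}$ by $g=\varphi_{2^{-j}}(\cdot-x)$, where $(j,x)$ attains $G_{J_M}(r_M)$. This is the peak rule of \cite{ZY19}, except that the smoothing width is selected rather than fixed, and also serves as the initial width. The other difference is that we use the continuous periodic norm instead of a sum over a grid.

Line \ref{line:refine} is satisfied by any descent from $h_M+ag$ that ends at a stationary point. The components may become arbitrarily ellipsoidal during the descent. The line can also always be carried out by minimizing the error of $be^{\tau\Delta}(h_M+ag)$ over the two scalars $b\ge0$ and $\tau\in[0,\infty]$. In every case,
\begin{equation}\label{eq:gain}
\|r_M\|_2^2-\|r_{M+1}\|_2^2\ge t^2G_J(r_M)^2\qquad\text{whenever }2^{Jn}\le M .
\end{equation}

\subsection{Clustering and expectation maximization}\label{sec:emalg}
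Let $f$ be a probability density. Maximizing the population likelihood over GMMs of total weight one amounts to minimizing $D(h)=\int f\log(f/h)$. Greedy EM \cite{VVK03} alternates between inserting a component, as in \cite{LB99}, and running EM. We formalize it as follows.

Fix $t\in(0,1]$ and put $h_1=1$. Let $\delta_M$ be the supremum of the decrease in $D$ obtained by replacing $h_M$ with
\[
(1-\alpha)h_M+\alpha\varphi_{2^{-j}}(\cdot-x),\qquad 0\le\alpha<1,\quad 0\le j\le J_M,\quad x\in\T^n .
\]
The next iterate $h=h_{M+1}$ is any GMM of total weight one, with at most $M+1$ components, such that $D(h)\le D(h_M)-t\delta_M$ and
\begin{equation}\label{eq:balKL}
\int\frac fh\,\Delta h\le0 .
\end{equation}
Differentiating $D(e^{\tau\Delta}h)$ shows that \eqref{eq:balKL} holds at every stationary point of $D$, and so at every fixed point of EM with free full or spherical covariances.

\section{Theoretical considerations}\label{sec:theory}
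The main result is Theorem \ref{thm:main}. It rests on three lemmas, which control a function by the positive peaks of its smoothings. We then show that the exponent is optimal, treat greedy EM, and finally examine what happens when only the weights are refitted. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $n,s,A,t$ and may change from line to line.

\subsection{Peaks of a smoothed function}
In this subsection $u\in L^2(\T^n)$ is arbitrary, and we write
\[
G=G_J(u),\qquad \mu=\Big(\int u\Big)_-,\qquad \Gamma=G+\mu .
\]

\begin{lemma}\label{lem:band}
If $j\le J$ and $p$ is a real trigonometric polynomial with frequencies $|k|\le2^j$, then
\[
|\ip up|\le C_1\|p\|_\infty\,(2^{jn/2}G+\mu),
\]
where $C_1\ge1$ depends only on $n$.
\end{lemma}
\begin{proof}
Let $\Theta$ be a real Schwartz function on $\R^n$ whose Fourier transform equals $e^{2\pi^2|\xi|^2}$ for $|\xi|\le1$. Put $q=p*2^{jn}\Theta(2^j\cdot)$. Then $P_jq=p$ and $\|q\|_\infty\le\|\Theta\|_1\|p\|_\infty$. The claim follows from $\ip up=\ip{P_ju}q$ and
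\[
\|P_ju\|_1=2\int(P_ju)_+-\int u\le2\cdot2^{jn/2}G+\mu .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
Let $s>0$ and $f\in\F_s(A)$. There is $J_0=J_0(n,s,A)$ such that, for $J\ge J_0$,
\[
\ip uf+\frac{\mu}{4A}\le CG\sum_{j=0}^J2^{j(n/2-s)}+C2^{-Js}\|u\|_1 .
\]
\end{lemma}
\begin{proof}
Choose $j_0$ with $C_1A\sum_{j>j_0}2^{-js}\le1/(4A)$. Then $p=\sum_{j\le j_0}f_j$ satisfies $p\ge3/(4A)$. The degree and the sup norm of $p$ are bounded in terms of $n,s,A$. We can therefore fix $J_0\ge j_0$, depending only on these, such that the trigonometric polynomial $q$ with $P_{J_0}q=p$ satisfies $q\ge1/(2A)$.

Since $\int u=\int P_0u\le G$, we have $\int u\le G-\mu$. Hence
\[
\ip up=\Big\langle P_{J_0}u,\;q-\frac1{2A}\Big\rangle+\frac1{2A}\int u\le CG-\frac\mu{2A}.
\]
By Lemma \ref{lem:band}, the terms $\ip u{f_j}$ with $j_0<j\le J$ add up to at most $CG\sum_{j\le J}2^{j(n/2-s)}+\mu/(4A)$. The terms with $j>J$ add up to at most $C2^{-Js}\|u\|_1$.
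\end{proof}

The next lemma would be immediate if $G$ controlled negative peaks as well. A smoothed function can have negative peaks far larger than its positive ones, and we show that there cannot be many of them.

\begin{lemma}\label{lem:oneside}
For $J\ge1$, we have $\|P_{J-1}u\|_2^2\le CJ^22^{Jn}\Gamma^2$.
\end{lemma}
\begin{proof}
Put $v_j=P_ju$ and $B_j=2^{jn/2}\Gamma$. For $j\le J$,
\begin{equation}\label{eq:vj}
v_j\le B_j,\qquad \int(v_j)_-=\int(v_j)_+-\int u\le2B_j .
\end{equation}
Moreover, $v_{j-1}=v_j*\kappa_j$ with $\kappa_j=\varphi_{\sqrt3\,2^{-j}}$. By Markov's inequality for the $n$th moment, there is $L=CJ^{1/n}\ge1$ such that each $\kappa_j$ has mass at least $J/(J+1)$ within distance $L2^{-j}$ of the origin.

Let $U_J$ be a union of $m$ dyadic cubes of side $2^{-J}$. Recursively, let $U_{j-1}$ be the $L2^{-j}$-neighborhood of $U_j$. Then $U_j$ lies within distance $L2^{-j}$ of $U_J$, so $|U_j|\le CmJ2^{-jn}$. Put $\alpha_j=\int_{U_j}(v_j)_-$.

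The function $w=1_{U_{j-1}}*\kappa_j$ is non-negative, has integral $|U_{j-1}|$, and is at least $J/(J+1)$ on $U_j$. Therefore
\[
-\alpha_{j-1}\le\int_{U_{j-1}}v_{j-1}=\int v_jw\le B_j|U_{j-1}|-\frac J{J+1}\,\alpha_j ,
\]
which gives
\begin{equation}\label{eq:alpha}
\alpha_j\le\Big(1+\frac1J\Big)\big(\alpha_{j-1}+C\Gamma mJ2^{-jn/2}\big).
\end{equation}
Let $i$ be the largest integer in $[0,J]$ with $2^{in}\le mJ$. By \eqref{eq:vj}, $\alpha_i\le2\Gamma\sqrt{mJ}$. By the choice of $i$, also $\sum_{i<j\le J}mJ2^{-jn/2}\le C\sqrt{mJ}$. Since $(1+1/J)^J\le e$, iterating \eqref{eq:alpha} yields
\[
\int_{U_J}(v_J)_-\le C\Gamma\sqrt{mJ}.
\]

For a dyadic cube $Q$ of side $2^{-J}$, let $b_Q=\int_Q(v_J)_-$. The last bound shows that the $m$th largest of these $2^{Jn}$ numbers is at most $C\Gamma\sqrt{J/m}$. Thus $\sum_Qb_Q^2\le CJ^2\Gamma^2$.

Finally, put $k_Q(x)=\sup_{y\in Q}\kappa_J(x-y)$. Gaussian decay gives $\sum_Qk_Q\le C2^{Jn}$ and $\int k_Q\le C$. Since $(v_{J-1})_-\le\sum_Qb_Qk_Q$, the Cauchy--Schwarz inequality gives
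\[
\|(v_{J-1})_-\|_2^2\le C2^{Jn}\sum_Qb_Q^2\int k_Q\le CJ^22^{Jn}\Gamma^2 .
\]
The positive part of $v_{J-1}$ is bounded by \eqref{eq:vj}.
\end{proof}

\subsection{Convergence rate of the greedy method}
We first combine the three lemmas with the inequality that the heat flow provides.

\begin{prop}\label{prop:key}
Let $\max(1,n/2)<s\le n/2+2$ and $f\in\F_s(A)$. Suppose that $u\in C^1(\T^n)$ satisfies
\[
\ip uf\ge0,\qquad \|\nabla u\|_2^2\le A\ip{\nabla u}{\nabla f}.
\]
Then, for all $J\ge J_1(n,s,A)$,
\[
\|u\|_2^2\le C\big(J^22^{Jn}G_J(u)^2+2^{-2Js}\big).
\]
\end{prop}
\begin{proof}
For $j\le J$, Lemma \ref{lem:band} gives
\[
\ip{\nabla u}{\nabla f_j}=-\ip u{\Delta f_j}\le C\Gamma2^{j(2+n/2-s)}.
\]
For $j>J$ we use $\ip{\nabla u}{\nabla f_j}\le C2^{j(1-s)}\|\nabla u\|_2$. Since $1<s\le n/2+2$, summation gives
\[
\|\nabla u\|_2^2\le C\Gamma J2^{J(2+n/2-s)}+C2^{J(1-s)}\|\nabla u\|_2 .
\]
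Consequently,
\[
2^{-2J}\|\nabla u\|_2^2\le C\,(J2^{Jn/2}\Gamma)\,2^{-Js}+C2^{-2Js}.
\]
Now $\|u-P_{J-1}u\|_2\le C2^{-J}\|\nabla u\|_2$, so Lemma \ref{lem:oneside} yields
\begin{equation}\label{eq:almost}
\|u\|_2^2\le C\big(J^22^{Jn}\Gamma^2+2^{-2Js}\big).
\end{equation}
Because $s>n/2$ and $\ip uf\ge0$, Lemma \ref{lem:mean} gives $\Gamma\le CG+C2^{-Js}\|u\|_2$. Insert this in \eqref{eq:almost}. For large $J$, the resulting term $CJ^22^{J(n-2s)}\|u\|_2^2$ can be absorbed into the left side.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $(E_M)_{M\ge1}$ be non-negative and non-increasing, with $E_1\le B$. Suppose that for all $J\ge J_1\ge1$ and $M\ge2^{Jn}$ there is $G\ge0$ with
\begin{align}
E_M&\le B\big(J^22^{Jn}G^2+2^{-2Js}\big),\label{eq:rec1}\\
E_M-E_{M+1}&\ge b\min(G^2,2^{-Jn}),\label{eq:rec2}
\end{align}
where $b>0$ is fixed. Then $E_M\le C(\log^2M/M)^{2s/n}$ for $M\ge2$, with $C=C(n,s,B,b,J_1)$.
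\end{lemma}
\begin{proof}
If $M\ge2^{Jn}$ and $E_M>2B2^{-2Js}$, the hypotheses give
\[
E_M-E_{M+1}\ge bJ^{-2}2^{-J(n+2s)}.
\]
Let $M_J$ be the least $M\ge2^{Jn}$ with $E_M\le2B2^{-2Js}$. It follows that $M_{J_1}\le C$ and that
\[
M_J\le\max(M_{J-1},2^{Jn})+CJ^22^{Jn},\qquad J>J_1 .
\]
Hence $M_J\le C'J^22^{Jn}$. Given a large $M$, take the largest $J$ with $C'J^22^{Jn}\le M$. Then $E_M\le2B2^{-2Js}$ and $2^{-Jn}\le C\log^2M/M$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $s$ satisfy \eqref{eq:range} and let $f\in\F_s(A)$. Every run of Algorithm \ref{alg} satisfies
\[
\|f-h_M\|_2\le C\Big(\frac{\log^2M}{M}\Big)^{s/n},\qquad M\ge2,
\]
where $C$ depends only on $n,s,A,t$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:rec} with $r=r_M$, $E_M=\|r\|_2^2$ and $G=G_J(r)$. Condition \eqref{eq:rec2} follows from \eqref{eq:gain}, so it remains to verify \eqref{eq:rec1}. The first condition in \eqref{eq:bal} gives $E_M=\ip rf$.

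If $s\le n/2$, Lemma \ref{lem:mean} gives
\begin{equation}\label{eq:low}
E_M\le C2^{-Js}\big(J2^{Jn/2}G+\sqrt{E_M}\big),
\end{equation}
which implies \eqref{eq:rec1}.

Otherwise $s>\max(1,n/2)$, by \eqref{eq:range}. The second condition in \eqref{eq:bal} then reads
\[
0\ge\ip r{\Delta h_M}=-\ip{\nabla r}{\nabla f-\nabla r}=\|\nabla r\|_2^2-\ip{\nabla r}{\nabla f}.
\]
Thus Proposition \ref{prop:key} applies to $u=r$ and gives \eqref{eq:rec1}.
\end{proof}

\begin{cor}\label{cor:smooth}
Let $f$ be strictly positive on $\T^n$. The error of Algorithm \ref{alg} is $O((\log^2M/M)^{2/n})$ if $f\in C^2$, and $O((\log^2M/M)^{1/2+2/n})$ if $f\in C^\infty$.
\end{cor}
\begin{proof}
Take $s=2$ and $s=n/2+2$ in Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The descent may be stopped early. The proof uses only that $\ip rh\ge-\frac12\|r\|_2^2$ and, when $s>n/2$, that $\ip r{\Delta h}\le\frac12\|\nabla r\|_2^2$.
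\end{remark}

\begin{remark}
If a non-negative H\"older signal $f$ has zeros, the theorem applies to $f+1$. It then gives the same rate for approximating $f$ by a GMM minus a constant baseline.

Without a baseline, Algorithm \ref{alg} still converges for every non-negative $f\in L^2$. Suppose that $\|r_M\|_2\ge\rho>0$ for all $M$, and fix $j$ with $\|f-P_jf\|_2\le\rho/2$. Since $\|r_M\|_2^2=\ip{r_M}f$, we get
\[
\tfrac12\|r_M\|_2^2\le\ip{P_jr_M}f\le2^{jn/2}G_j(r_M)\|f\|_1 .
\]
By \eqref{eq:gain}, every late step lowers the squared error by a fixed amount, which is impossible.
\end{remark}

Global optimization would not improve the exponent in Theorem \ref{thm:main}. This follows from a counting argument of a standard type, which we give because the covariances are unrestricted.

\begin{prop}\label{prop:opt}
For every $s>0$ and $M\ge2$ there is a probability density $f\in\F_s(2)$ such that every GMM $h$ with at most $M$ components satisfies
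\[
\|f-h\|_2\ge\|f-h\|_1\ge c\,(M\log M)^{-s/n}.
\]
\end{prop}
\begin{proof}
Fix a smooth $\omega\ne0$ supported in $(0,1)^n$, with $|\omega|\le1$ and $\int\omega=0$. Let $\omega_1,\dots,\omega_N$, where $N=K^n$, be the translates of $\omega(K\cdot)$ to the cells of the grid of spacing $1/K$. For signs $\epsilon_i=\pm1$, put
\[
f_\epsilon=1+c_0K^{-s}\sum_i\epsilon_i\omega_i .
\]
By Jackson's theorem, $f_\epsilon\in\F_s(2)$ if $c_0=c_0(n,s)$ is small.

The map $Tu=(\ip u{\omega_i})_i$ is a contraction from $L^1$ to $\ell^1$. By the Varshamov--Gilbert lemma \cite{Tsy09}, for $N\ge8$ there are at least $2^{N/8}$ sign vectors that differ pairwise in at least $N/8$ places. The corresponding points $Tf_\epsilon$ are $4\rho$-separated, where $\rho=cK^{-s}\le1$. Suppose that each $f_\epsilon$ is within $\rho$ in $L^1$ of a GMM $h_\epsilon$ with at most $M$ components. Then $h_\epsilon$ has total weight at most $2$, and the points $Th_\epsilon$ are $2\rho$-separated.

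We have $|\widehat{\omega_i}(k)|\le CK^{-n}(1+|k|/K)^{-n-1}$. So if the Fourier coefficients of two Gaussians differ by at most $\eta$ for $|k|\le R=K/\eta$, their images under $T$ differ by at most $CN\eta$.

By \eqref{eq:fourier}, all Gaussians can be split into $(K/\eta)^C$ classes within which this holds. To see this, cut the space of means into cubes of side $c\eta/R$. Cut the space of matrices $\Sigma^2$ by the hyperplanes on which $\exp\{-2\pi^2k^T\Sigma^2k\}$ is a multiple of $\eta/2$ in $(0,1]$, for $0<|k|\le R$. These are $O(R^n/\eta)$ hyperplanes in a space of fixed dimension, so they determine polynomially many faces.

Take $\eta$ to be a small multiple of $\rho/N$. Replace each component by a representative of its class, and round the weights to multiples of $\rho/(4M)$. This moves $Th_\epsilon$ by less than $\rho$ and leaves at most $(KM)^{CM}$ possibilities. Hence $2^{N/8}\le(KM)^{CM}$. This is false for $K=\lceil(C'M\log M)^{1/n}\rceil$ with $C'$ large.
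\end{proof}

\subsection{Convergence rate of greedy expectation maximization}
Let $f\in\F_s(A)$ be a probability density. The role of the residual is now played by $\ell=\log(f/h_M)$.

\begin{lemma}\label{lem:KLgain}
If $2^{Jn}\le M$, then $\delta_M\ge c\min(G_J(\ell)^2,2^{-Jn})$.
\end{lemma}
\begin{proof}
We may assume that $G_J(\ell)>0$. Let $\varphi=\varphi_{2^{-j}}(\cdot-x)$ attain it. Put $v=\ip\ell\varphi=2^{jn/2}G_J(\ell)$, $\Phi=\|\varphi\|_\infty$, $\tau=1-e^{-v}$ and $b=\tau/(A\Phi)$. Inserting $\varphi$ with $\alpha=b/(1+b)$ shows that
\[
\delta_M\ge\int f\log\Big(1+\frac{b\varphi e^\ell}f\Big)-b
\ge\frac1A\int\log\Big(1+\frac\varphi\Phi\,\tau e^\ell\Big)-b .
\]
Here we used that $\log(1+b)\le b$ and that $y\log(1+z/y)$ increases with $y$.

By concavity of the logarithm, the last integrand is at least $(\varphi/\Phi)\log(1+\tau e^\ell)$. The function $z\mapsto\log(1+\tau e^z)$ is convex, so Jensen's inequality gives
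\[
\delta_M\ge\frac{\log(1+\tau e^v)-\tau}{A\Phi}=\frac{v-1+e^{-v}}{A\Phi}\ge\frac{\min(v^2,1)}{3A\Phi}.
\]
The claim follows because $\Phi\le C2^{jn}$ and $j\le J$.
\end{proof}

The next proof uses a covering by cones, as in Stone's analysis of nearest neighbor rules \cite{Sto77}.

\begin{lemma}\label{lem:bounded}
Let $h$ be a spherical GMM of total weight one that is stationary for $D$ with respect to its weights and widths. Then $h\le C(n)\|f\|_\infty$.
\end{lemma}
\begin{proof}
On $\R^n$, the function $h$ is a constant of size at most $1$ plus a countable sum of multiples of ordinary normal densities. Let $\gamma$ be one of these densities, with mean $y$ and width $\sigma$, and put $z=(x-y)/\sigma$. Stationarity gives $\int(f/h)\gamma=1$ and $\int(f/h)\gamma|z|^2=n$. Hence
\[
n=\int_{\R^n}\frac fh\,\gamma\,(2n-|z|^2)\le2n\max_{|z|^2\le2n}\frac fh .
\]
So the closed set $Z=\{h\le2\|f\|_\infty\}$ contains a point $x'$ with $|x'-y|\le\sqrt{2n}\,\sigma$.

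By translation, it suffices to bound $h(0)$. Cover $\R^n$ by $C(n)$ closed cones with apex $0$, such that $v\cdot v'\ge\frac34|v||v'|$ for $v,v'$ in the same cone. Assign $\gamma$ to a cone that contains $x'$. In each cone meeting $Z$, fix a point $\zeta\in Z$ of least norm. For the cone of $\gamma$,
\begin{align*}
|\zeta-y|^2-|y|^2&=|\zeta|^2-2\zeta\cdot x'+2\zeta\cdot(x'-y)\\
&\le-\tfrac12|\zeta|^2+2\sqrt{2n}\,\sigma|\zeta|\le4n\sigma^2 .
\end{align*}
Thus $\gamma(0)\le e^{2n}\gamma(\zeta)$. The components assigned to one cone therefore contribute at most $e^{2n}h(\zeta)\le2e^{2n}\|f\|_\infty$ to $h(0)$.
\end{proof}

\begin{theorem}\label{thm:em}
Let $s$ satisfy \eqref{eq:range}, let $f\in\F_s(A)$ be a probability density, and let $(h_M)$ be a run of the method in section \ref{sec:emalg}. Assume one of the following:
\begin{enumerate}
\item[(a)] $n\le2$ or $s\le n/2$;
\item[(b)] every $h_M$ is spherical and stationary for $D$ with respect to its weights and widths.
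\end{enumerate}
Then $D(h_M)\le C(\log^2M/M)^{2s/n}$ for $M\ge2$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:rec} with $h=h_M$, $E_M=D(h)=\ip\ell f$ and $G=G_J(\ell)$. Note that $0\le E_M\le D(1)\le C$. By Lemma \ref{lem:KLgain}, only \eqref{eq:rec1} needs proof.

Since $f\ell_-\le(h-f)_+$, Pinsker's inequality $\|f-h\|_1^2\le2D(h)$ gives
\begin{equation}\label{eq:l1}
\|\ell\|_1\le A\int f|\ell|\le A\big(E_M+\|f-h\|_1\big)\le C\sqrt{E_M}.
\end{equation}
If $s\le n/2$, Lemma \ref{lem:mean} therefore gives \eqref{eq:low}, and \eqref{eq:rec1} follows.

Now let $s>\max(1,n/2)$. Since $e^\ell\nabla h=\nabla f-f\nabla\ell$, condition \eqref{eq:balKL} reads
\[
0\ge\int e^\ell\Delta h=\int f|\nabla\ell|^2-\ip{\nabla\ell}{\nabla f}.
\]
Hence Proposition \ref{prop:key} applies to $u=\ell$, and also $\|\nabla\ell\|_2\le A\|\nabla f\|_2\le C$. It remains to show that
\begin{equation}\label{eq:KLL2}
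E_M=\int f\,(e^{-\ell}-1+\ell)\le C\|\ell\|_2^2 .
\end{equation}
By Taylor's theorem, the integrand is at most $\frac12\ell^2\max(f,h)$. So in case (b), \eqref{eq:KLL2} follows from Lemma \ref{lem:bounded}.

Finally, let $n\le2$, and regard $\ell$ as a periodic function on $\R^2$. By \eqref{eq:l1} and Poincar\'e's inequality, $\|\ell\|_{H^1}\le C$. Ozawa's inequality \cite{Oza95} states that
\[
\|v\|_p\le C\sqrt p\,\|v\|_2^{2/p}\|\nabla v\|_2^{1-2/p},\qquad v\in H^1(\R^2),\quad 2\le p<\infty,
\]
with $C$ independent of $p$. Applied to $\ell$ times a fixed cutoff, it gives $\|\ell\|_p^p\le(C\sqrt p)^p\|\ell\|_2^2$. Therefore
\[
E_M\le\|f\|_\infty\sum_{p\ge2}\frac{\|\ell\|_p^p}{p!}\le C\|\ell\|_2^2 .\qedhere
\]
\end{proof}

By Proposition \ref{prop:opt} and Pinsker's inequality, the exponent $2s/n$ is optimal.

\subsection{Refitting only the weights}
Replace line \ref{line:refine} of Algorithm \ref{alg} by the non-negative least squares fit of $f$ by the Gaussians selected so far. We call this the \emph{frozen} method. It is a weak non-negative form of orthogonal matching pursuit. To bound its error from below, we construct a family of Gaussians that always offers a nearly greedy choice but approximates slowly.

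Fix a strictly positive $f\in C^\infty(\T^n)$ and $\delta\in(0,1/2)$. Put $\varepsilon=\delta/13$ and $\lambda=n/2+\varepsilon$, and fix $\theta\in(0,1/2)$ with $\lambda(1-2\theta)>n/2$. Let $K$ be an integer that is sufficiently large in terms of these data. Define $\beta>0$ and $\eta$ by
\[
e^{-2\pi^2\beta^2}=K^{-\lambda},\qquad \eta=\sum_{l\in\Z^n\setminus\{0\}}K^{-\lambda(1-2\theta)|l|^2}.
\]
We may assume that $1\le\beta\le K$, $K\theta\ge1$, $K^\varepsilon\ge8$ and $2\eta\le\frac12K^{-n/2}$.

For $k\ge1$, put $N_k=K^k$ and $\sigma_k=\beta/N_k$. \emph{Layer $k$} consists of the Gaussians $\varphi_{\sigma_k}(\cdot-y)$ with $y\in N_k^{-1}\Z^n$. In this subsection constants may depend on $n$, $f$ and $\delta$, and those written $C_K$ may also depend on $K$.

\begin{lemma}\label{lem:detect}
For every $r\in L^2$ and all integers $J\ge0$ and $I\ge1$, there is a Gaussian $g$ in a layer with $N_k\le C_K2^JK^I$ such that
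\[
G_J(r)\le C_K\frac{\ip rg_+}{\|g\|_2}+CK^{-In/2}\|r\|_2 .
\]
\end{lemma}
\begin{proof}
We claim that, for $\sigma\ge\sigma_k/\sqrt\theta$,
\begin{equation}\label{eq:split}
\varphi_\sigma(\cdot-x)=H+\nu*\varphi_{\sqrt\theta\sigma_k},
\qquad \nu*\varphi_{\sqrt\theta\sigma_k}\le2\eta\,\varphi_\sigma(\cdot-x),
\end{equation}
where $H$ is a GMM from layer $k$ and $\nu\ge0$. We prove this for the unperiodized densities $\tilde\varphi$ on $\R^n$; the claim follows by periodization.

Put $p^2=\sigma^2-\sigma_k^2$, $q^2=(1-\theta)\sigma_k^2$, $\rho^2=p^2+q^2$ and $w=pq/\rho$. Then $w^2\ge(1-2\theta)\sigma_k^2$, and
\[
\tilde\varphi_p(y-x)\,\tilde\varphi_q(z-y)=\tilde\varphi_\rho(z-x)\,\tilde\varphi_w\Big(y-\frac{q^2x+p^2z}{\rho^2}\Big).
\]
By Poisson summation,
\[
S(z):=N_k^{-n}\sum_{y\in N_k^{-1}\Z^n}\tilde\varphi_p(y-x)\,\tilde\varphi_q(z-y)
\]
lies between $1-\eta$ and $1+\eta$ times $\tilde\varphi_\rho(z-x)$. Hence $\nu=\tilde\varphi_\rho(\cdot-x)-S/(1+\eta)$ satisfies $0\le\nu\le2\eta\tilde\varphi_\rho(\cdot-x)$. Convolving with $\tilde\varphi_{\sqrt\theta\sigma_k}$ gives \eqref{eq:split}.

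Since $\sqrt\theta\sigma_k\ge\sigma_{k+1}/\sqrt\theta$, we can apply \eqref{eq:split}, with $k+1$ in place of $k$, to every Gaussian in the remainder, and then integrate against $\nu$. After $I$ rounds,
\[
\varphi_\sigma(\cdot-x)=\sum_{i=0}^{I-1}H_i+R,\qquad 0\le R\le(2\eta)^I\varphi_\sigma(\cdot-x),
\]
where $H_i$ is a GMM from layer $k+i$ of total weight at most $(2\eta)^i$.

Let $(j,x)$ attain $G_J(r)$, put $\sigma=2^{-j}$, and take the least $k\ge1$ with $\sigma_k\le\sqrt\theta\sigma$. Then $N_k\le C_K2^j$. By \eqref{eq:norm}, the Gaussians of layer $k+i$ have $L^2$-norm at most $C_K2^{jn/2}K^{in/2}$, and $\|R\|_2\le C2^{jn/2}K^{-In/2}$. Now pair the expansion with $r$, divide by $2^{jn/2}$, and use $2\eta K^{n/2}\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:slow}
For all sufficiently large $M$, every GMM $h$ with at most $M$ components, all from layers with $N_k\le M^6$, satisfies $\|f-h\|_2\ge M^{-1/2-\delta}$.
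\end{lemma}
\begin{proof}
We construct a function $\psi$ that correlates positively with $f$ and non-positively with every component of $h$.

Let $U_k$ be the union of the balls of radius $2L/N_k$ about the means of those components of $h$ that lie in layer $k$. Let $W_k$ be the convolution of $1_{U_k}$ with the product Fej\'er kernel of degree $\lfloor N_k/2\rfloor$ in each variable. Then $0\le W_k\le1$, and $W_k\ge1-C/L$ within distance $L/N_k$ of these means. Put $\psi_k=W_k\cos(2\pi N_kx_1)$.

A component $g$ of $h$ in layer $k$ satisfies $\ip g{\cos(2\pi N_kx_1)}=K^{-\lambda}$, by \eqref{eq:fourier}. Also, $\ip g{1-W_k}\to0$ as $L\to\infty$, uniformly in $k$ and $h$. We can therefore fix $L=L(K)$ so that
\begin{equation}\label{eq:psik}
\ip{\psi_k}g\ge\tfrac12K^{-\lambda},\qquad\|\psi_k\|_\infty\le1,\qquad\|\psi_k\|_2^2\le|U_k|\le C_KMN_k^{-n}.
\end{equation}

Bohr's inequality (see \cite{DL93}) states that a univariate trigonometric polynomial $p$ with no frequency in $(-N,N)$ has a mean-zero primitive bounded by $C\|p\|_\infty/N$. In the variable $x_1$, the function $\psi_k$ has no frequency in $(-N_k/2,N_k/2)$. Integrating by parts $m=n+1$ times, we get
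\begin{equation}\label{eq:bohr}
|\ip{\psi_k}v|\le CN_k^{-m}\|\partial_1^mv\|_1,\qquad v\in C^\infty(\T^n).
\end{equation}

Put $B=8K^\lambda$ and
\[
\psi=1-\sum_{k\ge1,\;N_k\le M^6}B^k\psi_k .
\]
Note that $B^2K^{-m}=64K^{2\varepsilon-1}$ is small for large $K$. Let $g$ be a component of $h$ in layer $l$, so that $\|\partial_1^mg\|_1\le CN_l^m$. Using \eqref{eq:psik} for $k\le l$ and \eqref{eq:bohr} for $k>l$, we find
\begin{align*}
\ip\psi g&\le\sum_{k=0}^{l-1}B^k-\tfrac12B^lK^{-\lambda}+CB^l\sum_{i\ge1}(BK^{-m})^i\\
&\le B^{l-1}\big(2-4+CB^2K^{-m}\big)\le0 .
\end{align*}
Hence $\ip\psi h\le0$. By \eqref{eq:bohr} again,
\[
\ip\psi f\ge\int f-C\sum_{k\ge1}(BK^{-m})^k\ge\frac12\int f .
\]
Finally, $B^kN_k^{-n/2}=(8K^\varepsilon)^k\le N_k^{2\varepsilon}$, so \eqref{eq:psik} gives $\|\psi\|_2\le C_KM^{1/2+12\varepsilon}$. The claim follows from $\|f-h\|_2\ge\ip\psi{f-h}/\|\psi\|_2$ and $12\varepsilon<\delta$.
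\end{proof}

\begin{theorem}\label{thm:frozen}
For every strictly positive $f\in C^\infty(\T^n)$ and every $\delta>0$, there are $t,c>0$ and a run of the frozen method with greediness constant $t$ such that
\[
\|f-h_M\|_2\ge cM^{-1/2-\delta}\qquad\text{for all }M\ge1 .
\]
\end{theorem}
\begin{proof}
We may assume that $\delta<1/2$. Fix a large $M_0$ and write $M'=\max(M,M_0)$. We show by induction that the first $M$ Gaussians can be selected from layers with $N_k\le(M')^6$. By Lemma \ref{lem:slow}, this implies $\|r_M\|_2\ge(M')^{-1/2-\delta}$, which proves the theorem.

Suppose that $M\ge0$ such selections have been made. Then $\rho:=\|r_M\|_2\ge1/M'$, and optimality of the weights gives $\rho^2=\ip{r_M}f$. Choose $J$ with $2M'\le2^J<4M'$, so that $J\ge J_M$. Lemma \ref{lem:mean} with $s=n+2$ gives
\[
\rho^2\le CG_J(r_M)+C(M')^{-3}\rho .
\]
For large $M_0$, it follows that $G_J(r_M)\ge c\rho^2\ge c\rho/M'$.

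Apply Lemma \ref{lem:detect} with the least $I$ such that $K^I\ge(M')^4$. Its last term is at most $C(M')^{-2}\rho\le\frac12G_J(r_M)$. We obtain a Gaussian $g$, in a layer with $N_k\le C_K(M')^5\le(M')^6$, such that
\[
\frac{\ip{r_M}g_+}{\|g\|_2}\ge\frac{G_J(r_M)}{2C_K}\ge\frac{G_{J_M}(r_M)}{2C_K}.
\]
This is a valid selection with $t=1/(2C_K)$.
\end{proof}

For the same $f$ and $t$, Corollary \ref{cor:smooth} gives the exponent $1/2+2/n$ for every run of Algorithm \ref{alg}. The constant $t$ in Theorem \ref{thm:frozen} depends on $f$ and $\delta$, so the theorem does not determine the rate of the frozen method when every choice is exactly greedy.

\section{Conclusion}\label{sec:conc}
For strictly positive periodic signals with smoothness in the range \eqref{eq:range}, inserting Gaussians at multiscale peaks of the residual and optimizing locally attains the optimal worst-case approximation exponent. Poor local minima do no harm to this rate, because stationarity along the heat flow forces a large residual to show a peak that the next step can use. The same mechanism gives the optimal exponent for greedy EM under the hypotheses of Theorem \ref{thm:em}. Refitting the weights alone does not guarantee any exponent above $1/2$ when the choices are greedy only up to a constant.

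We have not determined the rate for $s>n/2+2$, for $n=1$ and $1/2<s\le1$, or for signals with zeros when no baseline is allowed. Greedy EM with full covariances also remains open when $n\ge3$ and $s>n/2$.

\end{document}
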